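\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{P(\hat k\ne k^*)}

\begin{document}

\title{Optimal Error Exponents and the Price of Adaptation for Fixed-Budget Best Beam Identification in Unimodal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A millimeter wave base station must select one of $K$ beams from $T$ noisy measurements, and the mean signal strength is often unimodal in the beam index. The UB3 algorithm is known to err with probability $O(\log K\,e^{-TD^2/18})$ when all adjacent means differ by at least $D$. We remove this assumption and determine the optimal error exponent up to absolute constants. Let $m_1>m_2\ge\dots\ge m_K$ be the sorted means and $G_k=\sum_{v<k}(m_v-m_k)^2$. For every list of Bernoulli means in $[1/4,3/4]$, the best exponent over its unimodal arrangements has order $1/U_2$, where $U_2=\max_k k/G_k$. The least budget giving error $\delta$ has order $\sum_k1/G_k+U_2\log(1/\delta)$. We also determine the cost of not knowing the means. For nonincreasing weights $q_k$, one policy attains the exponent $\min_kq_kG_k$ on all instances if and only if $\sum_kq_k=O(1)$. Knowing $U_2$ only within a factor $R$ costs a factor of order $\log\min\{K,R\}$ in the worst case. Our parameter-free algorithm is within the unavoidable factor $O(\log K)$ of the optimal budget at every error level, and under the assumption of UB3 its error is $O(e^{-TD^2/12})$. On some instances it needs only polylogarithmically many measurements in $K$, whereas earlier guarantees need $\Omega(K)$.
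\end{abstract}

\begin{IEEEkeywords}
Beam alignment, unimodal bandits, fixed budget, error exponent
\end{IEEEkeywords}

\section{Introduction}
A millimeter wave (mmWave) link reaches its nominal rate only if the base station points the right narrow beam at the user. The beam is chosen from noisy measurements during an initial access phase of fixed length. When one propagation path dominates, the mean signal strength is commonly modelled as a unimodal function of the beam index.

Ghosh, Rahman, Hanawal and Zlatanov \cite{ub3} cast this task as fixed-budget best arm identification with $K$ arms and $T$ pulls. Their main theorem states that, if adjacent means differ by at least $D$, their algorithm UB3 errs with probability at most
\begin{multline}\label{eq:ub3}
2e^{-TD^2/18}+2e^{-TKD^2/32}+2e^{-TKD^2/72}\\
+2\bigl(\log_{3/2}(K/3)-2\bigr)e^{-TD^2/16}.
\end{multline}
This bound is governed by the flattest part of the beam pattern, however far that part is from the peak. For means in $[0,1]$ we have $D\le2/(K-1)$, so \eqref{eq:ub3} is vacuous until $T$ has order $K^2$. The lower bound in \cite{ub3}, on the other hand, involves only the neighbours of the best arm.

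We show that neither quantity describes the problem in general. What matters is how far the top $k$ arms jointly rise above the $k$th of them, for every $k$. Section~\ref{sec:setup} turns this into two complexities, $U_1$ and $U_2$. Our contributions are the following.
\begin{itemize}
\item We give a parameter-free algorithm, \textsc{Zoom}, that needs no minimum gap. It has error at most $\delta$ with a budget of order $\log K\,(U_1+U_2\log(1/\delta))$. Under the assumption of \cite{ub3} it improves \eqref{eq:ub3} to $O(e^{-TD^2/12})$ (Theorem~\ref{thm:zoom}).
\item For each list of means, we show that the optimal exponent has order $1/U_2$, and that knowing the single number $U_2$ suffices to attain it. The optimal budget has order $U_1+U_2\log(1/\delta)$ (Theorems~\ref{thm:walk} and~\ref{thm:lower}).
\item We give matching upper and lower bounds on the exponents available when the means are unknown (Theorem~\ref{thm:price}). In particular, the factor $\log K$ above cannot be improved.
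\end{itemize}

\subsection{Related Work}
Unimodal bandits were first studied for cumulative regret \cite{yu,combes}, and for optimization error on a continuum of arms \cite{smooth,cutkosky}. For fixed-budget identification, \cite{tmlr} proves a bound of the same form as \eqref{eq:ub3}. Poiani et al.\ \cite{poiani} treat fixed confidence. They show that only the best arm and its neighbours enter the coefficient of $\log(1/\delta)$, and that a spike of height $\Delta$ on a flat background still costs $\Omega(K/\Delta^2)$ samples. With a fixed budget, we find that the coefficient of $\log(1/\delta)$ depends on all the means.

The strongest earlier fixed-budget guarantee that we know for this model is due to Balagopalan et al.\ \cite{fc2fb}, who convert an algorithm of \cite{poiani}. Their complexity parameter is at least $K$, and they bound it by $O(H_1\log H_1)$. Here $H_1$ and $H_2$ are the unstructured complexities of \cite{abm}, recalled below. Sequential Halving \cite{sh} ignores the structure and has error at most $3\log_2K\,e^{-T/(8H_2\log_2K)}$. Our complexities are always $O(H_2)$ and can be exponentially smaller. Carpentier and Locatelli \cite{cl} proved that unstructured bandits carry a $\log K$ price of adaptation; see also \cite{degenne}. Their alternative instances are not unimodal, so their result does not apply here.

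Several of our tools have earlier origins. Shrinking an interval in phases follows \cite{yu,ub3}. Our scan is in the spirit of multiscale tests of shape \cite{ds}, and our sieve is in the spirit of distilled sensing \cite{haupt}. Search with backtracking is due to Feige et al.\ \cite{feige} and was used for thresholding bandits in \cite{cheshire}. Accepting the first of several runs that certifies its answer is as in \cite{fc2fb}. The lower bounds apply standard changes of measure \cite{kcg,cl,degenne} to unimodal families, one of which generalizes the spike of \cite{poiani}.

\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
There are $K\ge2$ beams, which we call arms. A pull of arm $k$ returns an independent reward in $[0,1]$, the normalized signal strength, from a fixed distribution with mean $\mu_k$. We refer to \cite{ub3} for the underlying channel model.

\begin{defi}
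An instance is unimodal with best arm $k^*$ if
$\mu_1\le\dots\le\mu_{k^*-1}<\mu_{k^*}>\mu_{k^*+1}\ge\dots\ge\mu_K$.
Its \emph{profile} $m$ is the sorted list $m_1>m_2\ge\dots\ge m_K$ of its means.
\end{defi}

We treat integers outside $\{1,\dots,K\}$ as virtual arms with reward $0$. This preserves unimodality. For integers $x,y$ and $1\le k<K$,
\begin{equation}\label{eq:far}
|x-y|\ge k,\quad \mu_y\le\mu_x\quad\Longrightarrow\quad\mu_y\le m_{k+1}.
\end{equation}
Indeed, otherwise all the integers from $x$ to $y$ would be true arms with means above $m_{k+1}$.

\subsection{Problem Formulation}
A policy, possibly randomized, makes at most $T$ adaptive pulls and outputs an arm $\hat k$. Its error is $\err$. The quantities $T$ and $D$ are written $T_1$ and $D_L$ in \cite{ub3}.

A function $\mathcal E$ of the means is an \emph{attainable exponent} on a class of instances if one sequence of policies, indexed by $T$, satisfies
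\[
\liminf_{T\to\infty}-\tfrac1T\log \err\ge\mathcal E(\mu)
\]
on every instance of the class. Throughout, $C$ denotes an absolute constant whose value may change, and $\asymp$ means equality up to absolute constant factors.

\subsection{Complexity Measures}
Let $\Delta_k=m_1-m_k$, $H_1=\sum_{k\ge2}\Delta_k^{-2}$ and $H_2=\max_{k\ge2}k\Delta_k^{-2}$. We replace $\Delta_k^2$ by the \emph{prominence}
\[
G_k=\sum_{v<k}(m_v-m_k)^2,
\]
which is nondecreasing in $k$, and define
\[
U_1=\sum_{k=2}^K\frac1{G_k},\qquad U_2=\max_{2\le k\le K}\frac{k}{G_k}.
\]
Put $L=\lfloor\log_2(K-1)\rfloor$ and $h_l=2^l/G_{2^l+1}$ for $0\le l\le L$. Since $G_k$ is nondecreasing and at most $k-1$,
\begin{equation}\label{eq:h}
1\le h_l\le U_2,\qquad \sum_{l=0}^Lh_l\le2U_1.
\end{equation}

\section{Algorithms}
Call an integer $x$ \emph{$l$-good} if $|x-k^*|\le2^{l+1}-2$. Arm $1$ is $(L+1)$-good, and only $k^*$ is $0$-good. Each subroutine below tries to turn an $(l+1)$-good centre $c$ into an $l$-good one. Within a subroutine we write $k=2^l$. Every call uses fresh samples, and budgets need not be integers. A final answer that is not a true arm is replaced by arm $1$.

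\subsection{The Parameter-Free Algorithm}
The routine $\textsc{Best}(l,c,n)$ pulls each true arm within distance $4k-2$ of $c$ exactly $\lfloor n/(8k-3)\rfloor$ times. It returns one with the largest total reward, or $c$ if there is no such arm.

The routine $\textsc{Scan}(l,c,n)$ returns a point and a score. If $n<12$ it returns $(c,0)$. Otherwise let $g\ge1$ be the smallest power of two with $12k/g\le n$, and put $b=k/g$ and $t=\lfloor n/(12b)\rfloor$. For each $|i|<6b$, pull arm $c+gi$ exactly $t$ times, and let $\hat z_i$ be its empirical mean.

Around each index $|i|\le4b$, form the cell $\{i\}$ and, for $0\le j\le\log_2b$, the two cells
\[
\{i+d:2^j\le d<2^{j+1}\},\quad\{i-d:2^j\le d<2^{j+1}\}.
\]
The two cells with $2^j=b$ are \emph{outer}, and all others are \emph{inner}. For a sequence $z$, let $\bar z_S$ be its average on the cell $S$, and let $\beta_i(z)$ be the larger of the two outer averages. Define
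\[
W_i(z)=\Bigl(\frac t3\sum_{S\text{ inner}}|S|\,\bigl(\bar z_S-\beta_i(z)\bigr)_+^2\Bigr)^{1/2}.
\]
The routine returns $(c+gi,W_i(\hat z))$ for an $i$ maximizing $W_i(\hat z)$. The statistic vanishes wherever $z$ is monotone, so a large score is evidence that the peak is near.

\textsc{Zoom} (Algorithm~\ref{alg:zoom}) applies these routines from the coarsest level to the finest. It takes positive weights with $\sum_lp_l\le11/12$, and keeps $T/12$ pulls in reserve for repeating inconclusive scans. The default weights are
\begin{equation}\label{eq:p}
p_l=\frac1{2(l+1)^2}+\frac1{12(L+1)}.
\end{equation}
Their sum is at most $(\pi^2+1)/12<11/12$.

\begin{algorithm}
\caption{\textsc{Zoom}}\label{alg:zoom}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $T$, and weights $p_l$ (by default \eqref{eq:p}).
\STATE $c\leftarrow1$, $Q\leftarrow T/12$
\FOR{$l=L,L-1,\dots,0$}
\STATE $n\leftarrow p_lT$
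\IF{$l\le8$}
\STATE $c\leftarrow\textsc{Best}(l,c,n)$
\ELSE
\STATE $(x,w)\leftarrow\textsc{Scan}(l,c,n)$
\WHILE{$w<\sqrt{5\log K}$ and $2n\le Q$}
\STATE $n\leftarrow2n$, then $Q\leftarrow Q-n$
\STATE $(x,w)\leftarrow\textsc{Scan}(l,c,n)$
\ENDWHILE
\STATE $c\leftarrow x$
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $c$
\end{algorithmic}
\end{algorithm}

\subsection{The Backtracking Algorithm}
\textsc{Walk} does not divide the budget among the levels in advance. It uses a \emph{locator}, which on input $(l,c)$ returns an integer or \textsc{fail}. It also takes an allowance $A$ and charges $a_0,\dots,a_L>0$ with $1/2\le a_{l+1}/a_l\le2$. Every negative level has the same locator, charge and meaning of ``good'' as level $0$.

\textsc{Walk} keeps a stack whose permanent root is arm $1$ at level $L+1$. If the top entry $c$ has level $l+1$, one step costs $a_l$ and calls the locator on $(l,c)$. A returned point is pushed at level $l$ and has weight $a_l$. On \textsc{fail}, the top entry is popped unless it is the root. The walk stops just before its total charge would exceed $A$. It outputs a point whose entries at levels $\le0$ have total weight at least $A/10$, or \textsc{fail} if there is none.

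We use two versions.
\begin{itemize}
\item \emph{With a guess $V\ge1$ of $U_2$.} Take $a_l=1$, $A=10(L+1)$ and $n=T/A$. If $n\le24V$, output \textsc{fail} at once. Otherwise the locator runs $\textsc{Scan}(l,c,n)$ and accepts its point if the score is at least $(n/(864V)-1/36)^{1/2}$.
\item \emph{With the profile known.} Take $a_l=\max_j2^{-|j-l|}h_j$ and $A=2^{-30}T$. The locator is the routine \textsc{Sieve} of Appendix~\ref{app:sieve}.
\end{itemize}

\section{Analysis}
The following assumption is made in \cite{ub3}. We use it only where stated.

\begin{assu}\label{as:gap}
$|\mu_k-\mu_{k-1}|\ge D>0$ for $2\le k\le K$.
\end{assu}

\subsection{Upper Bounds for Algorithms Zoom and Walk}

\begin{thm}\label{thm:zoom}
On every unimodal instance, \textsc{Zoom} satisfies the following.

(a) For any admissible weights,
\[
\err\le54\sum_{l=0}^L4^l\exp\Bigl(-\frac{p_lT}{2048\,h_l}\Bigr).
\]

(b) With the default weights, Assumption~\ref{as:gap} implies
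\[
\err\le C\exp(-TD^2/12).
\]

(c) With the default weights, for every $\delta\le1/8$ the error is at most $\delta$ whenever
\[
T\ge C\log K\,\bigl(U_1+U_2\log(1/\delta)\bigr).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:zoom}.\end{proof}

Part (b) has a larger exponent than \eqref{eq:ub3}, and its prefactor does not depend on $K$. The larger gain is in (c). By the next proposition, (c) is never worse in order than the bound for Sequential Halving. Section~\ref{sec:ex} shows that it can be exponentially better.

\begin{prop}\label{prop:cmp}
$U_2\le H_2$ and $U_2/2\le U_1\le32H_2$. Under Assumption~\ref{as:gap}, $H_2\le3/D^2$.
\end{prop}
\begin{proof}See Appendix~\ref{app:cmp}.\end{proof}

\begin{thm}\label{thm:walk}
The following hold on every unimodal instance.

(a) Take finitely or countably many guesses $1\le V_1<V_2<\cdots$, and positive shares $\alpha_1\ge\alpha_2\ge\cdots$ with sum at most $1$. For each $i$ run \textsc{Walk} with guess $V_i$ and budget $\alpha_iT$, and return the first output that is not \textsc{fail}. If $V_j\ge U_2$, then
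\[
\err\le j\,(734K^2)^{L+1}\exp\Bigl(-\frac{\alpha_jT}{8640\,V_j}\Bigr).
\]

(b) If the profile is known and $T\ge CU_1$, then \textsc{Walk} has
\[
\err\le\exp\bigl(-T/(CU_2)\bigr).
\]
\end{thm}
\begin{proof}See Appendices~\ref{app:sieve} and~\ref{app:walk}.\end{proof}

The single guess $V_1=U_2$ gives an exponent of order $1/U_2$. With no information, for any $\epsilon>0$ we may take $V_j=2^j$ and $\alpha_j\propto j^{-1-\epsilon}$. This gives the exponent
\begin{equation}\label{eq:free}
\frac{1}{C_\epsilon\,U_2\log^{1+\epsilon}U_2},
\end{equation}
which has no separate dependence on the number of beams.

\subsection{Lower Bounds for Pure Exploration Unimodal Bandits}
For a profile $m$, let $\mathcal U(m)$ be the set of unimodal Bernoulli instances with that profile. The next theorem holds for each profile separately, even if the policy knows it.

\begin{thm}\label{thm:lower}
Let $m$ be a profile with entries in $[1/4,3/4]$. For every policy, the largest error on $\mathcal U(m)$ is at least
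\[
\tfrac14\exp(-44T/U_2).
\]
It exceeds $1/8$ if $T<U_1/704$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For $\delta\le1/8$ we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Theorems~\ref{thm:walk}(b) and~\ref{thm:lower} therefore give the following.

\begin{cor}
For every such $m$ and every $\delta\le1/8$, the least budget at which some policy has error at most $\delta$ on all of $\mathcal U(m)$ satisfies
\[
T^*(m,\delta)\asymp U_1+U_2\log(1/\delta).
\]
\end{cor}

We now ask how much of this performance one policy can achieve on many profiles at once.

\begin{thm}\label{thm:price}
(a) Let $q_2\ge\dots\ge q_K>0$. The exponent $\min_kq_kG_k$ is attainable on all unimodal instances if $\sum_kq_k\le2^{-13}$. It is not attainable if $\sum_kq_k>2$.

(b) Let $R\ge8$ and $V\ge32K^3$. Let $\kappa^*$ be the supremum of those $\kappa$ for which $\kappa/U_2$ is attainable on the unimodal instances with $V/R\le U_2\le V$. Then
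\[
\kappa^*\asymp\frac1{\log\min\{K,R\}}.
\]
The impossibility in (b) already holds on Bernoulli instances that satisfy Assumption~\ref{as:gap} with a common $D$.
\end{thm}
\begin{proof}See Appendix~\ref{app:price}.\end{proof}

Take $R=K^3$ and $V=32K^3$ in (b). It follows that the factor $\log K$ in Theorem~\ref{thm:zoom}(c) is optimal in order. It also follows that the factor $\log^{1+\epsilon}U_2$ in \eqref{eq:free} cannot be replaced by $o(\log U_2)$ uniformly in $K$. Thus unimodality lowers the complexity from $H_2$ to $U_2$, but a logarithmic price of adaptation remains.

\section{Worked Examples}\label{sec:ex}
We compare the guarantees analytically and report no simulations. Table~\ref{tab} lists four profiles. From top to bottom, $G_k$ has order $k^3/K^2$, $k^{3/2}/K^{1/2}$, $k/\log^2K$ and $1$. Mapping $[0,1]$ affinely onto $[1/4,3/4]$ changes the entries only by constants, so Theorem~\ref{thm:lower} applies after this rescaling.

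\begin{table}[h]
\centering
\caption{Orders of the complexities for large $K$}\label{tab}
\begin{tabular}{lcccc}
\hline
$m_k$ & $D^{-2}$ & $H_2$ & $U_1$ & $U_2$\\
\hline
$1-k/K$ & $\Omega(K^2)$ & $K^2$ & $K^2$ & $K^2$\\
$1-(k/K)^{1/4}$ & $\Omega(K^2)$ & $K$ & $K^{1/2}$ & $K^{1/2}$\\
$1-\log k/\log K$ & $\Omega(K^2)$ & $K$ & $\log^3K$ & $\log^2K$\\
$\frac14+\frac12\mathbf 1\{k=1\}$ & $\infty$ & $K$ & $K$ & $K$\\
\hline
\end{tabular}
\end{table}

On the third profile, \textsc{Zoom} needs $O(\log^4K+\log^3K\log(1/\delta))$ pulls. The bounds of \cite{ub3,tmlr} need $\Omega(K^2)$, and those of \cite{sh,fc2fb} need $\Omega(K)$. On the fourth, the gaps next to the peak are constant, yet the optimal exponent has order $1/K$. So a lower bound that involves only the neighbours of the peak is not tight in general.

\section{Conclusion and Future Work}
The prominences $G_k$ determine the optimal exponent and budget of fixed-budget identification in unimodal bandits, up to absolute constants. Not knowing the means costs a factor of order $\log K$ in the worst case, and \textsc{Zoom} never pays more.

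Our constants are large and have not been optimized. We do not determine the sharp constant in the exponent under Assumption~\ref{as:gap}. Theorem~\ref{thm:price} concerns small error probabilities, so the price of adaptation at constant error may be lower. Beam patterns with several peaks are another natural direction.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:zoom}}\label{app:zoom}
All bounds for a subroutine hold conditionally on the history before its call.

\begin{lem}\label{lem:best}
Suppose that $c$ is $(l+1)$-good, and that every true arm which is not $l$-good has mean at most $m_1-\gamma$, where $\gamma>0$. Then $\textsc{Best}(l,c,n)$ returns an $l$-good arm except with probability $27k\exp(-n\gamma^2/(8k-3))$. One may always take $\gamma^2=1/h_l$.
\end{lem}
\begin{proof}
We may assume $\gamma\le1$, since otherwise all true arms are $l$-good. Each arm gets $t\ge n/(8k-3)-1$ pulls. By Hoeffding's inequality, an arm that is not $l$-good ties or beats $k^*$ with probability at most $e^{-t\gamma^2}$. There are fewer than $8k$ such arms in the window, and $8e<27$. Finally, these arms are at distance at least $2k-1\ge k$ from $k^*$. By \eqref{eq:far} their squared gaps are at least $\Delta_{k+1}^2\ge G_{k+1}/k=1/h_l$.
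\end{proof}

\begin{lem}\label{lem:scan}
Let $\theta>0$. Except with probability $26\cdot4^le^{-\theta^2}$, the output $(x,w)$ of $\textsc{Scan}(l,c,n)$ has both of these properties.

(i) If $w\ge\theta$, then $x$ is $l$-good.

(ii) If $c$ is $(l+1)$-good and $n\ge h_l(864\theta^2+24)$, then $w\ge\theta$.
\end{lem}
\begin{proof}
Both statements are vacuous if $n<12$. Otherwise $t\ge n/(24b)$, and the minimality of $g$ gives $t=1$ whenever $g>1$. Let $z_i=\mu_{c+gi}$.

\emph{Points far from the peak.} If $c+gi$ is not $l$-good, its distance from $k^*$ is at least $2k-1\ge g(2b-1)$. Then $z$ is monotone across the cells around $i$. One outer average therefore dominates all inner averages, and $W_i(z)=0$.

\emph{The best grid point.} Let $c$ be $(l+1)$-good. Then some $|i|\le4b$ maximizes $z$ over $\mathbb Z$. Put $\tau=m_{k+1}$ and $f=(z-\tau)_+$. By \eqref{eq:far}, $f$ vanishes outside the inner cells around $i$, and $\beta_i(z)\le\tau$.

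On a cell other than $\{i\}$, $f$ is at most its minimum on the adjacent cell towards $i$. The two cells next to $\{i\}$ have size one, and each further cell is twice as large as the previous one. Hence
\[
\sum_jf_j^2\le3\sum_{S\text{ inner}}|S|\min_Sf^2\le\frac9t\,W_i(z)^2.
\]
The function $(\mu_y-\tau)_+^2$ takes values in $[0,1]$ and sums to $G_{k+1}$. Its superlevel sets are intervals, and an interval of $v$ integers contains at least $v/g-1$ grid points. Integrating over the level gives $\sum_jf_j^2\ge G_{k+1}/g-\mathbf 1\{g>1\}$. Therefore
\[
W_i(z)^2\ge\frac19\Bigl(\frac{tG_{k+1}}g-1\Bigr)\ge\frac{n}{216h_l}-\frac19.
\]
Under the condition in (ii), this gives $W_i(z)\ge2\theta$.

\emph{Noise.} Fix any $|i|\le4b$, and let $\xi_S$ be the average of $\hat z-z$ on $S$. Let $N_{\rm in}$ and $N_{\rm out}$ be the sums of $t|S|\xi_S^2$ over the inner and the outer cells. The inner cells have total size less than $2b$, and each outer cell has size $b$. The triangle and Cauchy--Schwarz inequalities give
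\begin{align*}
|W_i(\hat z)-W_i(z)|&\le\bigl(\sqrt{N_{\rm in}}+\sqrt{2N_{\rm out}}\bigr)/\sqrt3\\
&\le\sqrt{N_{\rm in}+N_{\rm out}}.
\end{align*}
By Hoeffding's lemma, $X=\sqrt{t|S|}\,\xi_S$ satisfies $\E e^{\lambda X}\le e^{\lambda^2/8}$. For an independent standard normal $Z$,
\[
\E e^{X^2}=\E e^{\sqrt2ZX}\le\E e^{Z^2/4}=\sqrt2.
\]
There are $2\log_2b+3$ disjoint cells, so $\E e^{N_{\rm in}+N_{\rm out}}\le2^{3/2}b$. Apply Markov's inequality and a union bound over the $8b+1$ indices. Except with probability $26b^2e^{-\theta^2}$, all the deviations $|W_i(\hat z)-W_i(z)|$ are below $\theta$. Both properties follow, and $b\le2^l$.
\end{proof}

\emph{Part (a).} Consider a scan with an $(l+1)$-good centre, and take $\theta^2=n/(864h_l)-1/36$. By Lemma~\ref{lem:scan}, its point fails to be $l$-good with probability at most $27\cdot4^le^{-n/(864h_l)}$. This bound is trivial if $n\le24h_l$.

The calls in phase $l$ have budgets $2^ip_lT$ with $i\ge0$, and $\sum_{i\ge0}y^{2^i}\le2y$ for $y\le1/2$. So a phase $l\ge9$ that starts from a good centre ends at a bad one with probability at most
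\begin{equation}\label{eq:phase}
54\cdot4^l\exp\bigl(-p_lT/(864h_l)\bigr).
\end{equation}
This too is trivial when the exponential exceeds $1/2$. For $l\le8$ use Lemma~\ref{lem:best} with $8k-3\le2048$. Summing over the first phase that fails proves (a).

\emph{Part (b).} Let $y=e^{-TD^2/12}$. We may assume $y\le1/8$.

For $l\le8$, apply Lemma~\ref{lem:best} with $\gamma=(2k-1)D$. The phase fails with probability at most $27ky$, because
\[
\frac{(2k-1)^2}{2(l+1)^2(8k-3)}\ge\frac1{12}.
\]
Indeed, for $l=0,1,2$ the left side equals $1/10$, $9/104$ and $49/522$. For $l\ge3$ it is at least $(k-1)/(4(l+1)^2)\ge7/64$.

Among any three arms, two lie on the same side of $k^*$, where $k^*$ counts on both sides. Hence $m_v-m_{v+2}\ge D$. For even $k$ this gives
\[
G_{k+1}\ge D^2\sum_{j=1}^k\lfloor j/2\rfloor^2\ge D^2k^3/12.
\]
So for $l\ge9$,
\[
\frac{p_l}{864h_l}\ge\frac{4^lD^2}{20736(l+1)^2}\ge\frac{(l-8)D^2}{12}.
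\]
By \eqref{eq:phase}, these phases contribute at most $54\sum_{l\ge9}4^ly^{l-8}\le Cy$.

\emph{Part (c).} Suppose first that $\delta<2/K$. Part (a) and \eqref{eq:h} bound the error by
\[
72K^2\exp\bigl(-T/(C(L+1)U_2)\bigr).
\]
Since $K^2\le4/\delta^2$, this is at most $\delta$ once $T\ge CU_2\log K\log(1/\delta)$.

Now let $\delta\ge2/K$. The phases $l\le8$ have $p_l\ge1/162$, so together they contribute at most $Ce^{-T/(CU_2)}\le\delta/2$. If $L\le8$, we are done.

Otherwise $K>512$. The budgets of repeated scans double, start above $T/(12(L+1))$ and never exceed $T/12$. So there are at most $(L+1)^2\le K$ scans in all. With $\theta^2=5\log K$, the conclusions of Lemma~\ref{lem:scan} hold for all of them except with probability $26/K^2\le\delta/2$.

Work on this event, and put $n_l=h_l(864\theta^2+24)$. If phase $l$ starts from a good centre, it requests a repeat only after a call with budget below $n_l$. Its requests therefore total less than $4n_l$. By \eqref{eq:h}, $T\ge CU_1\log K$ ensures $4\sum_ln_l\le T/12$. By induction over the phases, no request is refused, and each phase $l\ge9$ ends with a score of at least $\theta$ and hence with an $l$-good centre.\qed

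\subsection{A Locator for a Known Profile}\label{app:sieve}
\begin{lem}\label{lem:sieve}
Given the profile, there is a locator $\textsc{Sieve}(l,c)$ that always uses at most $2^{30}h_l$ pulls and has both of the following properties with probability at least $29/30$. Any point it returns is $l$-good. It returns a point if $c$ is $(l+1)$-good.
\end{lem}
\begin{proof}
\emph{Templates.} Put $\tau=m_{k+1}$. For integers $d\ge0$, let $\phi(d)=m_{2d+1}-\tau$ if $2d+1\le k$, and $\phi(d)=0$ otherwise. Let $F(r)=\sum_{0\le d<r}\phi(d)^2$. Since the profile is nonincreasing,
\[
0<F(r)\le r,\quad F(2r)\le2F(r),\quad F(k)\ge G_{k+1}/2.
\]

To each power of two $r$ we attach a power of two $r''\le r$ and one or two \emph{ranges} of distances. If $F(r)<8F(1)$, let $r''=1$, with the single range $\{0\}$. Otherwise let $r'$ be the largest power of two with $F(r')\le F(r)/2$. Then $F(r')>F(r)/4\ge2F(1)$. Let $r''$ be the largest power of two with $F(r'')\le F(r')/2$, and take the ranges $[r'',r')$ and $[r',r)$. In both cases, for each range $\Lambda$,
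\begin{equation}\label{eq:energy}
F(r'')\ge\frac{F(r)}{16},\qquad\sum_{d\in\Lambda}\phi(d)^2\ge\frac{F(r)}8.
\end{equation}

A block $[u,u']$ of $r''$ consecutive integers has two \emph{templates} $\psi$ for each range $\Lambda$. One has $\psi(u+d)=\phi(d)$ for $d\in\Lambda$, and the other has $\psi(u'-d)=\phi(d)$ for $d\in\Lambda$. Each is zero elsewhere. Write $M_\psi=\sum_y\psi(y)(\mu_y-\tau)$. For $r\le k$ we have two facts.

(A) \emph{If $u$ is not $l$-good, all templates of the block have $M_\psi\le0$.} They are supported within distance $k-1$ of $u$, and hence at distance at least $k$ from $k^*$. So \eqref{eq:far} applies.

(B) \emph{If the block contains $k^*$, one of its templates has $M_\psi\ge\|\psi\|_2^2/2$.} This is immediate for the range $\{0\}$. In the other case, the functions $e_+(d)=\mu_{u+d}-\tau$ and $e_-(d)=\mu_{u'-d}-\tau$ are nonincreasing for $d\ge0$. Any arm better than both $u+d$ and $u'-d$ lies strictly between them whenever $d\ge r''$, since $k^*$ then lies between them. There are fewer than $2d+1$ such arms. So $\max\{e_+(d),e_-(d)\}\ge\phi(d)$ whenever $d\ge r''$ and $\phi(d)>0$. (Monotonicity of $e_\pm$ is claimed and used only on $d\ge r''$, where $u'-d<k^*<u+d$.)

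If $e_+(r')$ and $e_-(r')$ are both nonnegative, then $\phi\,(e_++e_-)\ge\phi^2$ on $[r'',r')$, and one of the two templates of that range works. If, say, $e_+(r')<0$, then $\phi\,e_-\ge\phi^2$ on $[r',r)$, and the left template of that range works.

\emph{The routine.} Stage $s=0,1,\dots$ starts with a set $\mathcal A_s$ that is a disjoint union of blocks of length $r_s$. Initially $r_0=k$ and $\mathcal A_0=[c-4k,c+4k)$.

Let $\mathcal N_s$ be the set of integers at distance less than $r_s$ from $\mathcal A_s$. Put $\lambda_s=2^{22+s}/F(r_s)$ and $n_s=\lceil\lambda_s|\mathcal N_s|\rceil$. Pull $n_s$ independent uniform arms $X_i\in\mathcal N_s$, and call the rewards $Y_i$. Cut the blocks into pieces of length $r_{s+1}=r_s''$. A piece \emph{passes} if one of its templates has
\[
Z_\psi:=\frac{|\mathcal N_s|}{n_s}\sum_i\psi(X_i)(Y_i-\tau)\ge\frac{\|\psi\|_2^2}4.
\]
If no piece passes, return \textsc{fail}. If more than a fraction $1/64$ of the pieces pass, return the lower median of the left endpoints of the passing pieces. Otherwise let $\mathcal A_{s+1}$ be the union of the passing pieces.

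\emph{Cost.} We have $|\mathcal A_s|\le8k\,64^{-s}$, so the routine terminates. Also $r_s\le|\mathcal N_s|\le3|\mathcal A_s|$, so $\lambda_s|\mathcal N_s|\ge1$. By \eqref{eq:energy}, $F(r_s)\ge16^{-s}G_{k+1}/2$. Hence
\[
n_s\le2\lambda_s|\mathcal N_s|\le96\cdot2^{22-s}h_l,
\]
and $\sum_sn_s\le2^{30}h_l$.

\emph{Correctness.} Given the past, $Z_\psi$ has mean $M_\psi$ and variance at most $\|\psi\|_2^2/\lambda_s$. By Chebyshev's inequality and \eqref{eq:energy}, it deviates from its mean by $\|\psi\|_2^2/4$ or more with probability at most $2^{-15-s}$.

By (B), a piece containing $k^*$ passes except with this probability. Call a piece \emph{far} if its left endpoint is not $l$-good. By (A), a far piece passes with probability at most $2^{-13-s}$. By Markov's inequality, the far passing pieces form at most a fraction $1/128$ of all pieces, except with probability $2^{-6-s}$.

Over all stages, the exceptions have probability at most $2^{-5}+2^{-14}<1/30$. Suppose that none occurs. If a median is returned, more than half of the passing left endpoints lie in the interval of $l$-good points, and so does the median. If $c$ is $(l+1)$-good, then $k^*\in\mathcal A_0$ and its piece passes at every stage. So \textsc{fail} is not returned.
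\end{proof}

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}
A step on input $(l,c)$ is \emph{false} if it pushes a point that is not $l$-good. It is \emph{faulty} if it is false, or if it returns \textsc{fail} although $c$ is $(l+1)$-good.

\begin{lem}\label{lem:walk}
Let $A\ge10\sum_{l=0}^La_l$. If the false steps have total charge below $A/10$, then \textsc{Walk} outputs $k^*$ or \textsc{fail}. If the faulty steps have total charge below $A/10$, it outputs $k^*$.
\end{lem}
\begin{proof}
Every entry other than $k^*$ at a level $\le0$ was pushed by a false step. This gives the first claim.

For the second, call an entry at level $l$ good if it is $l$-good, and bad otherwise. Let $\Phi$ be the weight of the good entries minus the weight of the bad ones, excluding the root. A step of charge $a_l$ that is not faulty either pushes a good entry or pops a bad one. So it raises $\Phi$ by at least $a_l/2$. A faulty step lowers $\Phi$ by at most $2a_l$.

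No charge exceeds $A/10$, so the total charge is at least $9A/10$. If the faulty charge is $B<A/10$, then at the end
\[
\Phi\ge\tfrac12\bigl(\tfrac9{10}A-B\bigr)-2B>A/5.
\]
The entries at positive levels weigh at most $A/10$. So the entries equal to $k^*$ at levels $\le0$ weigh at least $A/10$. By the first claim, no other point qualifies.
\end{proof}

\emph{Part (a).} Consider one run with guess $V$ and budget $T$, and suppose $n>24V$. By Lemma~\ref{lem:scan}, each step is false with conditional probability at most $\eta=27K^2e^{-n/(864V)}$. If $V\ge U_2$, then $V\ge h_l$ for all $l$, and the same bound holds for the step being faulty.

There are $A=10(L+1)$ steps. The probability that at least $L+1$ of them are false (or faulty, when $V\ge U_2$) is at most
\[
\binom{A}{L+1}\eta^{L+1}\le(10e\eta)^{L+1}\le(734K^2)^{L+1}e^{-\frac{T}{8640V}}.
\]
By Lemma~\ref{lem:walk}, the right side bounds the probability of a wrong point on every instance. When $V\ge U_2$, it also bounds the probability of not returning $k^*$. If $n\le24V$ it exceeds $1$, so both bounds remain true.

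The combined policy errs only if a run $i<j$ returns a wrong point or run $j$ does not return $k^*$. Since $\alpha_i/V_i\ge\alpha_j/V_j$ for $i\le j$, a union bound proves (a).

\emph{Part (b).} Adjacent charges differ by at most a factor $2$. By \eqref{eq:h}, $h_l\le a_l\le U_2$ and $\sum_{l=0}^La_l\le3\sum_lh_l\le6U_1$. By Lemma~\ref{lem:sieve}, the walk uses at most $2^{30}A=T$ pulls. Lemma~\ref{lem:walk} applies once $A\ge60U_1$.

Let $I$ indicate that a given step, of charge $a$, is faulty. By Lemma~\ref{lem:sieve},
\[
\E[e^{aI/U_2}\mid\text{past}]\le\exp\Bigl(\frac{(e-1)a}{30U_2}\Bigr).
\]
The charge of a step is determined by the past, and the charges sum to at most $A$. So the faulty charge $B$ satisfies $\E e^{B/U_2}\le\exp((e-1)A/(30U_2))$. Markov's inequality gives $P(B\ge A/10)\le e^{-A/(25U_2)}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the standard divergence decomposition \cite{kcg}. For Bernoulli instances $\nu$ and $\mu$, the divergence between the laws of the history up to a bounded stopping time is $\sum_y\E_\nu[N_y]\,\kl(\nu_y,\mu_y)$, where $N_y$ counts the rewards seen from arm $y$. We also use the elementary bounds
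\begin{align}
\kl(a,b)&\ge a\log(1/b)-\log2,\label{eq:kl1}\\
\kl(a,b)&\le\tfrac{16}3(a-b)^2\quad\text{for }b\in[\tfrac14,\tfrac34].\label{eq:kl2}
\end{align}

\emph{A random arrangement.} Let $J=\lfloor\log_2K\rfloor$, and draw $X$ uniformly from $\{1,\dots,2^J\}$. For $0\le j\le J$, let $I_j$ be the dyadic block of size $2^j$ containing $X$. Give $X$ the mean $m_1$. Give the arms of $I_j\setminus I_{j-1}$ the means $m_{2^{j-1}+1},\dots,m_{2^j}$, in order of distance from $X$. Give each arm $y>2^J$ the mean $m_y$. For every $v$, the arms receiving $m_1,\dots,m_v$ form an interval. So this instance $\mu^X$ lies in $\mathcal U(m)$.

For $1\le j\le J$ put $u_j=2^j/G_{2^j}$. Monotonicity of $G$ gives $U_2\le2\max_ju_j$ and $U_1\le\sum_ju_j$.

\emph{Flattening one block.} Fix $j\ge1$ and condition on $I_j=I$. The means outside $I$ are then fixed. Let $\nu$ agree with them and equal $m_{2^j}$ on $I$. Write $f_v=m_v-m_{2^j}$. For each $y\in I$,
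\[
\E_X(\mu^X_y-\nu_y)^2\le2^{-j}\Bigl(f_1^2+\sum_{i=1}^j2^{i-1}f_{2^{i-1}+1}^2\Bigr)\le\frac2{u_j}.
\]
For the last step, bound the term $i=1$ by $f_1^2$, and each term $i\ge2$ by $2\sum_{2^{i-2}<v\le2^{i-1}}f_v^2$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $X$ and the history when rewards come from $\mu^X$ and from $\nu$, respectively. Under $\mathbb Q$, the history is independent of $X$. By \eqref{eq:kl2}, for a history containing at most $n$ rewards from $I$,
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le11n/u_j.
\end{equation}

\emph{The exponent.} We have $\mathbb Q(\hat k\ne X)\ge1/2$. Apply \eqref{eq:KL} with $n=T$, then data processing and \eqref{eq:kl1}. This gives $\mathbb P(\hat k\ne X)\ge\frac14e^{-22T/u_j}$. Average over $I$, and choose $j$ to maximize $u_j$.

\emph{The budget.} Suppose that the error is at most $1/8$ on all of $\mathcal U(m)$. Let $n=\lceil u_j/88\rceil$. Stop the history when the policy chooses its $n$th pull in $I$, before the reward is seen, or when the policy terminates.

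In the first case, let $Z$ be the fraction of these $n$ pulls that lie outside $I_{j-1}$. In the second, let $Z=\mathbf 1\{\hat k\ne X\}$. Independence gives $\E_{\mathbb Q}Z\ge1/2$. At most $n-1$ rewards from $I$ have been seen, so by \eqref{eq:KL} the divergence is at most $1/8$. Pinsker's inequality gives $\E_{\mathbb P}Z\ge1/4$.

Let $T_j$ be the total number of pulls in $I_j\setminus I_{j-1}$. Then $Z\le T_j/n+\mathbf 1\{\hat k\ne X\}$. Averaging over $I$ yields $\E T_j\ge n/8\ge u_j/704$. The sets $I_j\setminus I_{j-1}$ are disjoint, so $T\ge\sum_j\E T_j\ge U_1/704$.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}
\emph{Attainability.} For (a), run \textsc{Zoom} with $p_l=2048\cdot2^lq_{2^l+1}$. Since $q$ is nonincreasing, $\sum_lp_l\le4096\sum_kq_k\le1/2$. Theorem~\ref{thm:zoom}(a) gives the exponent $\min_lq_{2^l+1}G_{2^l+1}\ge\min_kq_kG_k$.

For (b), the choice $q_k\propto1/k$ in (a) gives $\kappa^*\ge1/(C\log K)$. Next apply Theorem~\ref{thm:walk}(a) with equal shares and those guesses $2^{-i}V$, $0\le i\le\lceil\log_2R\rceil$, that are at least $1$. One of them lies in $[U_2,2U_2]$. This gives $\kappa^*\ge1/(C\log R)$.

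\emph{A unimodal family.} Take $0<d_1<\dots<d_K\le1/4$ and $d_k\le e_k\le1/4$. Define Bernoulli instances by $\nu_j=\frac12-d_j$ and, for $2\le k\le K$,
\[
\mu^k_j=\begin{cases}
\frac12+d_j,&j<k,\\
\frac12+e_k,&j=k,\\
\frac12-d_j,&j>k.
\end{cases}
\]
All of them are strictly unimodal. The best arm of $\nu$ is $1$, and that of $\mu^k$ is $k$.

Suppose that a positive exponent $\mathcal E$ is attained on $\nu$ and on some of the $\mu^k$. Then $P_\nu(\hat k=1)\to1$. Along a subsequence of budgets, $(\E_\nu N_j/T)_j$ converges to a probability vector $\omega$. The event $\{\hat k=1\}$ is an error under $\mu^k$. So the divergence decomposition and \eqref{eq:kl1} give, for each of these $k$,
\begin{equation}\label{eq:omega}
\mathcal E(\mu^k)\le\sum_{j\le k}\omega_j\,\kl(\nu_j,\mu^k_j).
\end{equation}

\emph{Impossibility in (a).} Take $d_j=\epsilon^{2(K-j)+2}$ and $e_k=d_k/\epsilon$. The instance $\mu^k$ has $G_i\ge(1-\epsilon)^2e_k^2$ for all $i\ge2$. For $i>k$ it has $G_i\ge d_{k+1}^2=e_k^2/\epsilon^2$. So for small $\epsilon$,
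\[
\min_iq_iG_i\ge(1-\epsilon)^2q_ke_k^2.
\]
As $a,b\to1/2$, we have $\kl(a,b)=(2+o(1))(a-b)^2$. Dividing \eqref{eq:omega} by $e_k^2$ therefore gives
\[
(1-\epsilon)^2q_k\le(2+o(1))\bigl(4\epsilon^2+(1+\epsilon)^2\omega_k\bigr).
\]
Sum over $k$ and let $\epsilon\to0$ to obtain $\sum_kq_k\le2$.

\emph{Impossibility in (b).} Let $D=\sqrt{2/V}$, $d_j=jD$ and $e_k=k^{3/2}D$. These are at most $1/4$, because $V\ge32K^3$. All the instances satisfy Assumption~\ref{as:gap} with this $D$.

For $\nu$ and every $i\ge2$, and for $\mu^k$ and every $i>k$,
\[
G_i\ge D^2\sum_{v<i}(i-v)^2\ge D^2i^3/8.
\]
In particular $U_2(\nu)=2/D^2=V$, with the maximum attained at $i=2$. The instance $\mu^k$ has $\Delta_2=(k^{3/2}-k+1)D\in[e_k/2,e_k]$. Using $G_i\ge\Delta_2^2$ for $i\le k$, we obtain
\[
\frac V{k^3}\le\frac2{\Delta_2^2}\le U_2(\mu^k)\le\frac8{k^2D^2}\le V.
\]
So $\nu$ and $\mu^2,\dots,\mu^n$ belong to the class, where $n=\min\{K,\lfloor R^{1/3}\rfloor\}\ge2$.

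If $\kappa/U_2$ is attainable with $\kappa>0$, then \eqref{eq:omega} and \eqref{eq:kl2} give, for $2\le k\le n$,
\[
\frac{\kappa k^2}8\le\frac{64}3\Bigl(\sum_{j<k}\omega_jj^2+\omega_kk^3\Bigr).
\]
Divide by $k^3$, sum over $k$, and use $j^2\sum_{k>j}k^{-3}\le1/2$. The result is $\kappa\sum_{k=2}^n1/k\le256$. Hence $\kappa\le C/\log\min\{K,R\}$.\qed

\subsection{Proof of Proposition~\ref{prop:cmp}}\label{app:cmp}
Since $G_k\ge\Delta_k^2$, we have $U_2\le H_2$. Monotonicity of $G$ gives $k/G_k\le2(k-1)/G_k\le2U_1$. Under Assumption~\ref{as:gap}, one of the top $k$ arms is at distance at least $\lfloor k/2\rfloor$ from $k^*$. So $\Delta_k\ge\lfloor k/2\rfloor D$, and $H_2\le3/D^2$.

For $i\ge-1$, let $\sigma_i=\#\{k:\Delta_k<2^i\Delta_2\}$, so that $\sigma_{-1}=\sigma_0=1$. Suppose $i\ge1$ and $\sigma_{i-1}<k\le\sigma_i$. Each of the top $\sigma_{i-2}$ means exceeds $m_k$ by at least $2^{i-2}\Delta_2$, so $G_k\ge\sigma_{i-2}4^{i-2}\Delta_2^2$. Also $H_2\ge\sigma_i/(4^i\Delta_2^2)$. Therefore
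\begin{align*}
U_1&\le16H_2\sum_{i\ge1}\frac{\sigma_i-\sigma_{i-1}}{\sigma_i\sigma_{i-2}}\\
&\le16H_2\sum_{i\ge1}\Bigl(\frac1{\sigma_{i-2}}-\frac1{\sigma_i}\Bigr)\le32H_2.
\end{align*}
\qed

\end{document}
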